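# Minimax Rates for the Change Rate of a Covariance Function under Rough Paths and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ curves are each observed with noise at $m$ independent random times, whose density is bounded above and below. We determine, up to constants, the minimax mean squared error for the partial derivative of the covariance function at a fixed interior point off the diagonal. The covariance is $\alpha$-Hölder and the curves have $q>2$ bounded moments. No differentiability of the paths is assumed. When the covariance is smooth on the whole square, dense sampling yields the rate $1/n$ if and only if $(\alpha-2)(q-4)>4$. For $\alpha=3$, the risk under dense sampling is of order $n^{-8/9}$ with six moments, $(\log n)^{3/4}/n$ with eight, and $1/n$ with more than eight. We also obtain the rates for covariances that are smooth only up to the diagonal, such as those of Brownian motion and the Poisson process. One online estimator attains all these rates with $O(\log n)$ stored numbers. It uses $\alpha$ and the bounds defining the class, but neither $q$ nor the roughness of the curves.

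## 1. Introduction

Kong et al. (2026) estimate the first derivatives, or change rates, of the mean and covariance functions from streaming functional data, building on Yang and Yao (2023). For $\gamma^{(1,0)}=\partial\gamma/\partial s$, they state a root-$n$ limit under dense sampling. They assume three derivatives of $\gamma$ and six moments. Their Assumption (1.5) further requires the centered curve $\Phi$ to have a bounded continuous derivative. They regard this as necessary for the covariance, and leave Brownian motion and Poisson processes to future work. This paper determines what can be achieved at a fixed off-diagonal point once that assumption is removed.

The answer depends on the tails. Three derivatives of $\gamma$ already make $\Phi$ differentiable in mean square. However, a rare curve can be both steep at $s$ and large at $t$, so $\Phi'(s)\Phi(t)$ may have infinite variance. If $\Phi$ has mean-square smoothness $H$ and $q$ moments, we show that the index governing the rate is
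$$\rho=H\,\frac{(q-4)_+}{q-2}.$$
In the classes of Section 2, the root-$n$ rate is attainable under dense sampling exactly when $\rho>1$. For three times differentiable covariances, this means $q>8$. With only six moments, no estimator has a worst-case risk of smaller order than $n^{-8/9}$, even from complete noise-free curves.

The closest earlier result is due to Berger and Holzmann (2025), who study derivatives of the *mean* under a synchronous design and the supremum norm. There the root-$n$ rate holds when the paths are smoother than the order of the derivative. For rougher paths, their bounds agree up to an arbitrarily small power of $n$. Second moments suffice in that problem, which is linear in the curve.

For the covariance itself, Zhang and Wang (2016) give rates from sparse to dense designs, and Yan and Yao (2026) give minimax rates. Mohammadi and Panaretos (2024) and Berger and Holzmann (2024) allow a kink on the diagonal. Dai et al. (2018) estimate covariance derivatives for differentiable paths. To our knowledge, the moment threshold, the logarithm at the threshold, and the matching rates below it are new.

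Section 2 lists the assumptions, Section 3 describes the estimator and its bandwidth selection, and Section 4 states the results. Section 5 collects three lemmas, and Sections 6–8 prove the two theorems and the proposition.

## 2. Assumptions

We observe
$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,$$
where $n\ge12$ and $m\ge2$. The $X_i$ are independent copies of a jointly measurable process $X=\mu+\Phi$ on $[0,1]$, with mean $\mu$ and covariance $\gamma$. Fix $s\ne t$ and $h_0>0$ such that $I_s=[s-h_0,s+h_0]$ and $I_t=[t-h_0,t+h_0]$ are disjoint subsets of $[0,1]$. The target is
$$\theta=\gamma^{(1,0)}(s,t).$$

For $a>0$ and $k=\lceil a\rceil-1$, the *$a$-norm* of a function is the largest supremum of its derivatives of order at most $k$, plus the largest $(a-k)$-Hölder constant of those of order $k$. The *mean-square $a$-norm* of a process is defined in the same way, with $L^2$ norms and mean-square derivatives. Fix $\alpha>1$, $2<q<\infty$, $M>0$ and $0<m_f\le1\le M_f$.

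**Assumption 1. (Time points and noise)**

(1.1) *The $T_{ij}$ are i.i.d. with a density $f$ satisfying $m_f\le f\le M_f$.*

(1.2) *The $\epsilon_{ij}$ are i.i.d. with mean zero and variance at most $M$. The curves, times and errors are mutually independent.*

**Assumption 2. (Moments)**

(2.1) *$\sup_x|\mu(x)|\le M$ and $\sup_xE|\Phi(x)|^q\le M$.*

**Assumption 3. (Covariance function)** *One of the following holds.*

(3.1) *The $\alpha$-norm of $\gamma$ on $[0,1]^2$ is at most $M$. In this case, put $H=\alpha/2$.*

(3.2) *The $\alpha$-norm of $\gamma$ on the triangle $\{0\le x\le y\le1\}$ is at most $M$. In this case, put $H=1/2$.*

(3.3) *The $\alpha$-norm of $\gamma$ on $I_s\times I_t$ and the mean-square $H$-norm of $\Phi$ are at most $M$, for a given $H\in(0,\alpha/2]$.*

Each choice in Assumption 3 defines, together with Assumptions 1 and 2, a class of laws $\mathcal P$.

**Remark:** Condition (3.1) with $\alpha=3$ corresponds to the covariance assumption of Kong et al. (2026). Condition (3.2) covers Brownian motion and the Poisson process when $M$ is large enough. Neither $f$ nor $\mu$ needs to be smooth.

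Conditions (3.1) and (3.2) imply (3.3) with the stated $H$, after enlarging the bound on $\Phi$. To see this under (3.1), let $k=\lceil\alpha/2\rceil-1$. The mean-square derivative $\Phi^{(k)}$ has covariance $g=\gamma^{(k,k)}$, whose smoothness is $\alpha-2k\in(0,2]$. Hence
$$E\{\Phi^{(k)}(x)-\Phi^{(k)}(y)\}^2=g(x,x)-2g(x,y)+g(y,y)\le C|x-y|^{\alpha-2k}.$$
If $\alpha-2k>1$, the inequality follows by writing the middle expression as $\int_x^y\{g^{(1,0)}(z,y)-g^{(1,0)}(z,x)\}\,dz$. Under (3.2), $\gamma$ is Lipschitz, so $E\{\Phi(x)-\Phi(y)\}^2\le C|x-y|$.

## 3. Online Estimation and Bandwidth Selection

Let $d=\lceil\alpha\rceil-1$, $m_0=\lfloor m/2\rfloor$ and $U(z)=(1,z,\dots,z^d)^\top I(|z|\le1)$. Let $e_0$ and $e_1$ be the unit vectors corresponding to $1$ and $z$. The candidate bandwidths are $h_l=h_02^{-l}$, $l\ge0$.

(a) At level $l$, with $h=h_l$, summarize subject $i$ by
$$A_i=\frac1{m_0h}\sum_{j\le m_0}U\Big(\frac{T_{ij}-s}{h}\Big)Y_{ij},\qquad B_i=\frac1{m_0h}\sum_{m_0<j\le2m_0}U\Big(\frac{T_{ij}-t}{h}\Big)Y_{ij}.$$
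Define the matrices $P_{s,i}$ and $P_{t,i}$ by the same sums, with $UU^\top$ in place of $UY_{ij}$.

(b) Split the stream into $N=\lfloor n/6\rfloor$ rounds of six subjects. Each round gives one pair of subjects to each of three groups. A pair $(i,i')$ contributes
$$Q=\tfrac12(A_i-A_{i'})(B_i-B_{i'})^\top.$$
Level $l$ accumulates data from round $2^l$ onward. It is used when $l\le\ell_n=\lfloor\log_2N\rfloor-1$, and it then contains at least $N/2$ rounds.

(c) Within each group, let $\hat P_s,\hat P_t,\hat Q$ be the running averages at level $l$. Compute
$$h_l^{-1}e_1^\top\hat P_s^{-1}\hat Q\hat P_t^{-1}e_0,$$
or zero if $\hat P_s$ or $\hat P_t$ is singular. Let $\hat\theta_l$ be the median of the three values.

(d) For a constant $\Lambda$, put $J_{-1}=[-M,M]$ and
$$J_l=[\hat\theta_l-\Lambda h_l^{\alpha-1},\ \hat\theta_l+\Lambda h_l^{\alpha-1}].$$
The estimator $\tilde\theta_n$ is the midpoint of the last nonempty set among $J_{-1}\cap\dots\cap J_l$, $-1\le l\le\ell_n$.

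The procedure makes one pass and stores $O(\log n)$ numbers. Step (c) is a median-of-means estimator (see Devroye et al., 2016). Step (d) adapts the interval rule of Goldenshluger and Nemirovski (1997), a form of the method of Lepskii (1991). Here the widths come from the bias bound, so the variance, which may be infinite, is never estimated.

## 4. Minimax Rates

Recall $\rho=H(q-4)_+/(q-2)$, and let $\kappa=\min(1,2-4/q)$. Define
$$\omega_n=\begin{cases}n^{-\kappa(\alpha-1)/(\alpha-\rho)},&\rho<1,\\ n^{-1}(\log n)^{1-2/q},&\rho=1,\\ n^{-1},&\rho>1,\end{cases}$$
and
$$R_{n,m}=(nm^2)^{-\kappa(\alpha-1)/(\alpha+\kappa)}+(nm)^{-2(\alpha-1)/(2\alpha+1)}+\omega_n.$$
Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $m$, the level, or the law in $\mathcal P$.

**Theorem 1.** *There is a constant $\Lambda_0$, depending only on $\alpha,M,m_f,M_f$, such that for each fixed $\Lambda\ge\Lambda_0$ and each of the three classes,*
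$$\sup_{\mathcal P}E(\tilde\theta_n-\theta)^2\le CR_{n,m}.$$

**Theorem 2.** *For each of the three classes,*
$$\inf_{\hat\theta}\sup_{\mathcal P}E(\hat\theta-\theta)^2\ge cR_{n,m},$$
*where the infimum is over all estimators, online or offline. This holds even if $f\equiv1$, $\mu=0$, and the errors are $N(0,\sigma^2)$ with a fixed known $\sigma^2\in(0,M]$. The lower bound $c\,\omega_n$ remains valid if the curves are observed completely and without noise. Under (3.1) or (3.3), the supremum may be restricted to processes with infinitely differentiable paths.*

For $q\ge4$, the first two terms of $R_{n,m}$ are the usual bivariate and univariate rates for a derivative (Stone, 1980). The effect of the tails and of roughness lies in $\omega_n$ and, for $q<4$, in $\kappa$.

Under (3.1), the inequality $\rho>1$ rearranges to $(\alpha-2)(q-4)>4$. This gives the following consequence.

**Corollary 1.** *Under Assumptions 1, 2 and (3.1), with $m=m_n$, the minimax risk is $O(1/n)$ if and only if*
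$$(\alpha-2)(q-4)>4\quad\text{and}\quad\liminf_{n\to\infty}m_nn^{-3/(2\alpha-2)}>0.$$

For $\alpha=3$, the term $\omega_n$ is as follows.

| Covariance | Moments | $\omega_n$ |
|---|---|---|
| Smooth on the square | $2<q<8$ | $n^{-4(q-2)/(3q)}$ |
| Smooth on the square | $q=8$ | $(\log n)^{3/4}/n$ |
| Smooth on the square | $q>8$ | $1/n$ |
| Smooth on the triangle | $2<q\le4$ | $n^{-4(q-2)/(3q)}$ |
| Smooth on the triangle | $q>4$ | $n^{-4(q-2)/(5q-8)}$ |

With three derivatives on the square and six moments, the risk is therefore of order
$$(nm^2)^{-1/2}+(nm)^{-4/7}+n^{-8/9}.$$
The phase transitions occur at $m\asymp n^{1/6}$ and $m\asymp n^{5/9}$. If the covariance is smooth only on the triangle, the last term becomes $n^{-8/11}$. Estimation in this case needs no pre-smoothing of the curves.

The obstruction is already present in a single process.

**Proposition 1.** *There is a centered process $\Phi$ with infinitely differentiable paths, a three times continuously differentiable covariance and $\sup_xE|\Phi(x)|^8<\infty$, for which $E\{\Phi'(s)\Phi(t)\}^2=\infty$.*

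For a uniform design, the variance of $\Phi'(s)\Phi(t)$ is the limiting variance in Corollary A.1(iii) of Kong et al. (2026). Their Assumption (1.5) thus needs quantitative control of $\Phi'$ across paths. Boundedness of the derivative of each path separately is not enough.

We make no claim about points on the diagonal, integrated loss, or adaptation to $\alpha$.

## 5. Lemmas and Their Proofs

For $h=h_l$, let
$$P_s=EP_{s,i}=\int U(z)U(z)^\top f(s+hz)\,dz,$$
and define $P_t$ likewise. By (1.1), their eigenvalues lie in $[c,C]$. The equivalent kernels are
$$K_1(x)=h^{-2}e_1^\top P_s^{-1}U\Big(\frac{x-s}h\Big),\qquad K_0(y)=h^{-1}e_0^\top P_t^{-1}U\Big(\frac{y-t}h\Big).$$
They are supported within distance $h$ of $s$ and $t$, respectively. For every polynomial $g$ of degree at most $d$,
$$\int K_1gf=g'(s),\qquad\int K_0gf=g(t),\qquad|K_1|\le Ch^{-2},\qquad|K_0|\le Ch^{-1}.\tag{1}$$

Let $X^\circ$ be an independent copy of $X$, and put
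$$\Xi=X-X^\circ,\qquad D=\int K_1\Xi f,\qquad S=\int K_0\Xi f.$$
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The first lemma is the source of the threshold. Its critical case uses a level-set argument of the kind familiar from real interpolation.

**Lemma A.1.** *If $q\ge4$, then $E(D^2S^2)\le Cv(h)$, where*
$$v(h)=\begin{cases}h^{2\rho-2},&\rho<1,\\ \{\log(e/h)\}^{1-2/q},&\rho=1,\\ 1,&\rho>1.\end{cases}$$

*Proof.* Let $D_j$ be the version of $D$ at bandwidth $h_j$. Put $\Delta_0=D_0$ and $\Delta_j=D_j-D_{j-1}$, so that $D=\sum_{j\le l}\Delta_j$. Minkowski's inequality and (1) give
$$\|S\|_q\le C,\qquad\|D\|_q\le Ch^{-1},\qquad\|\Delta_j\|_q\le Ch_j^{-1}.$$
For $j\ge1$, the kernel defining $\Delta_j$ annihilates polynomials of degree at most $d$. Subtract from $\Xi$ its mean-square Taylor polynomial at $s$ of degree $\lceil H\rceil-1\le d$. The remainder at $x$ has $L^2$ norm at most $C|x-s|^H$, so
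$$\|\Delta_j\|_2\le Ch_j^{H-1}.$$
This also holds for $j=0$, since $h_0$ is fixed.

Define $p$ by $1/p=1/2-1/q$, and let $\vartheta=(q-4)/(q-2)$. Then $1/p=\vartheta/2+(1-\vartheta)/q$ and $\rho=H\vartheta$. By Hölder's inequality,
$$\|\Delta_j\|_p\le\|\Delta_j\|_2^{\vartheta}\|\Delta_j\|_q^{1-\vartheta}\le Ch_j^{\rho-1}.$$
Since $\|DS\|_2\le\|D\|_p\|S\|_q$, summing over $j$ proves the lemma when $\rho\ne1$.

Now let $\rho=1$, so that $q>4$, $p<q$ and $H=1/\vartheta>1$. For any event $F$,
$$\|\Delta_jI_F\|_2\le C\min\{h_j^{H-1},\ h_j^{-1}P(F)^{1/p}\}.$$
Split the sum over $j$ at $h_j^H=P(F)^{1/p}$. Both parts are geometric, and therefore
$$\|DI_F\|_2\le CP(F)^{(1-1/H)/p}=CP(F)^{1/q}.$$
Apply this to $F_0=\{|S|\le1\}$ and $F_k=\{2^{k-1}<|S|\le2^k\}$. For any integer $K\ge1$, Hölder's inequality for sums yields
$$E\{D^2S^2I(|S|\le2^K)\}\le C\sum_{k=0}^K\{2^{kq}P(F_k)\}^{2/q}\le CK^{1-2/q},$$
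because $\sum_k2^{kq}P(F_k)\le C(1+E|S|^q)$. For the remaining event,
$$E\{D^2S^2I(|S|>2^K)\}\le\|D\|_q^2\,\|SI(|S|>2^K)\|_p^2\le Ch^{-2}2^{-2K(q-p)/p}.$$
Taking $K=\lceil C\log(e/h)\rceil$ with $C$ large completes the proof. ∎

**Lemma A.2.** *Let $Q$ be the contribution of one pair at bandwidth $h=h_l$. Put $Z=h^{-1}e_1^\top P_s^{-1}QP_t^{-1}e_0$ and $r=\min(2,q/2)$.*

(i) *$\|EQ\|\le C$ and $|EZ-\theta|\le C_0h^{\alpha-1}$, where $C_0$ depends only on $\alpha,M,m_f,M_f$.*

(ii) *$E\|Q\|^r\le C\min(1,mh)^{2-2r}$.*

(iii) *If $q\ge4$, then $EZ^2\le C\{v(h)+(mh^3)^{-1}+(m^2h^4)^{-1}\}$.*

*Proof.* Given $X_i$, the vectors $A_i$ and $B_i$ are independent. Hence
$$EQ=\operatorname{Cov}(A_i,B_i)=\iint U(z)U(z')^\top\gamma(s+hz,t+hz')f(s+hz)f(t+hz')\,dz\,dz',$$
which is bounded. It follows that $EZ=\iint K_1(x)K_0(y)\gamma(x,y)f(x)f(y)\,dx\,dy$. By (1), the Taylor polynomial of $\gamma$ of degree $d$ at $(s,t)$ contributes exactly $\theta$. The remainder contributes at most $C_0h^{\alpha-1}$. This proves (i).

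For (ii), let $\mathcal N_s$ be the set of visits of the two subjects with $j\le m_0$ that fall within $h$ of $s$. Let $\mathcal N_t$ be the set with $m_0<j\le2m_0$ that fall within $h$ of $t$. Then
$$\|Q\|\le C(mh)^{-2}\sum_{u\in\mathcal N_s}\sum_{w\in\mathcal N_t}|Y_uY_w|.$$
Given the times, each product has $L^r$ norm at most $C$. This uses $2r\le q$, $r\le2$, and the independence of the two errors. The counts $|\mathcal N_s|$ and $|\mathcal N_t|$ are independent binomial variables with means at most $Cmh$. Each thus has $r$th moment at most $C\{mh+(mh)^r\}$. Conditional Minkowski's inequality now gives (ii).

For (iii), write $2Z=\tilde A\tilde B$, where $\tilde A$ is the difference of $m_0^{-1}\sum_{j\le m_0}K_1(T_{ij})Y_{ij}$ between the two subjects. The factor $\tilde B$ is the corresponding difference for $K_0$ and the second half of the visits. Given the two curves, $\tilde A$ and $\tilde B$ are independent with means $D$ and $S$. Put
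$$G_s=1+h^{-1}\int_{|x-s|\le h}\{X(x)^2+X^\circ(x)^2\}\,dx,$$
and define $G_t$ likewise. The conditional variances are at most $C(mh^3)^{-1}G_s$ and $C(mh)^{-1}G_t$. Also, $D^2\le Ch^{-2}G_s$, $S^2\le CG_t$ and $E(G_sG_t)\le C$. Multiplying the conditional second moments and applying Lemma A.1 proves (iii). ∎

**Lemma A.3.** *Let $a>0$. Let $\Psi$ be an infinitely differentiable, compactly supported function on $\mathbb R$ or $\mathbb R^2$ that equals a polynomial of degree less than $a$ near the origin. If the $\eta_l$ lie in the unit ball of a Hilbert space, then all finite sums $\sum_l\eta_lh_l^a\Psi(z/h_l)$ have $a$-norm bounded by a common constant.*

*Proof.* Put $k=\lceil a\rceil-1$. The derivatives of order at most $k$ are bounded by geometric series. If $a$ is not an integer, the increment of a $k$th derivative between $z$ and $z'$ is at most
$$C\sum_lh_l^{a-k}\min(1,|z-z'|/h_l)\le C|z-z'|^{a-k}.$$
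If $a$ is an integer, the $a$th derivatives of the $l$th term are bounded by $C$ and vanish outside $\{ch_l\le|z|\le Ch_l\}$. Each point lies in a bounded number of these sets, so the $a$th derivatives of the sum are bounded. ∎

## 6. Proof of Theorem 1

Take $\Lambda_0=C_0+2$, and define $h_*$ by $h_*^{2\alpha-2}=R_{n,m}$. Since both $\tilde\theta_n$ and $\theta$ lie in $[-M,M]$, we may assume $h_*\le h_0$.

We have $h_*\ge1/n$. Indeed, if $\rho<1$, then $h_*\ge n^{-\kappa/(2\alpha-2\rho)}$ and $2\alpha-2\rho\ge\alpha>1$. If $\rho\ge1$, then $\alpha\ge2$ and $h_*\ge n^{-1/2}$. Let $\ell$ be the largest $l\le\ell_n$ with $h_l\ge h_*$. Because $h_{\ell_n}\le C/n$, we have $h_\ell\le Ch_*$.

The definition of $R_{n,m}$ gives
$$nmh_*^{2\alpha+1}\ge1,\qquad nm^2h_*^{2\alpha/\kappa+2}\ge1.\tag{2}$$
It also gives
$$nh_*^{2\alpha/\kappa}\ge1\quad\text{if }q<4,\qquad v(h_*)\le Cnh_*^{2\alpha-2}\quad\text{if }q\ge4.\tag{3}$$

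*Step 1: One group.* Fix $l\le\ell$ and write $h=h_l$. Let
$$\delta=\max(\|\hat P_s-P_s\|,\|\hat P_t-P_t\|),$$
and let $\bar Z$ be the average of $Z$ over the pairs of the group. Suppose that, for a sufficiently small constant $c$,
$$\delta\le ch^\alpha,\qquad\|\hat Q-EQ\|\le1,\qquad|\bar Z-EZ|\le h^{\alpha-1}.\tag{4}$$
Then $\hat P_s$ and $\hat P_t$ are invertible, and the group estimate differs from $\bar Z$ by at most $C\delta/h\le h^{\alpha-1}$. By Lemma A.2(i), it is within $\Lambda h^{\alpha-1}$ of $\theta$.

We claim that (4) fails with probability at most
$$C(h_*/h)^{r(\alpha-1)}.\tag{5}$$
Since $E\delta^2\le C/(nmh)$, the first condition fails with probability at most $C/(nmh^{2\alpha+1})$. By (2), this is at most $C(h_*/h)^{2\alpha+1}$, which is bounded by (5).

If $q\ge4$, then $r=2$ and $\kappa=1$. By Chebyshev's inequality and Lemma A.2(ii)–(iii), each of the other two conditions fails with probability at most
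$$\frac{C}{nh^{2\alpha-2}}\Big\{v(h)+\frac1{mh^3}+\frac1{m^2h^4}\Big\}.$$
The expression in braces is nonincreasing in $h$. By (2) and (3), it is at most $Cnh_*^{2\alpha-2}$ at $h_*$. This gives (5).

If $q<4$, we use the inequality of von Bahr and Esseen (1965): for independent centered variables and $1\le r\le2$,
$$E\Big|\sum_kW_k\Big|^r\le2\sum_kE|W_k|^r.$$
Here $|Z|\le C\|Q\|/h$ and $\kappa=2(r-1)/r$. By Lemma A.2(ii), each of the two conditions fails with probability at most
$$C\big\{n\min(1,mh)^2h^{2\alpha/\kappa}\big\}^{1-r}\le C(h_*/h)^{\alpha r},$$
where the inequality uses (2) and (3). This proves the claim.

*Step 2: The median.* If $\theta\notin J_l$, then (4) fails in at least two of the three independent groups. Therefore
$$P(\theta\notin J_l)\le C(h_*/h_l)^{2r(\alpha-1)},\qquad0\le l\le\ell.$$

*Step 3: Selection.* If $\theta\in J_l$ for all $l\le\ell$, then $\tilde\theta_n\in J_\ell$, and the error is at most $Ch_*^{\alpha-1}$. Otherwise, let $l$ be the first level with $\theta\notin J_l$. The intersection up to level $l-1$ is nonempty, so both $\theta$ and $\tilde\theta_n$ lie in $J_{l-1}$. The error is then at most $Ch_l^{\alpha-1}$. Consequently,
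$$E(\tilde\theta_n-\theta)^2\le Ch_*^{2\alpha-2}+C\sum_{l=0}^{\ell}h_l^{2\alpha-2}(h_*/h_l)^{2r(\alpha-1)}\le Ch_*^{2\alpha-2},$$
since $r>1$ makes the sum geometric. This proves Theorem 1. ∎

## 7. Proof of Theorem 2

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws in $\mathcal P$ have targets $2\eta$ apart, and their samples are within total variation distance $1/2$, then the minimax risk is at least $\eta^2/4$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices. It is enough to obtain each term of $R_{n,m}$ separately.

Take $f\equiv1$ and $N(0,\sigma^2)$ errors. We only need to check that the moments and norms in Assumptions 2 and 3 are bounded uniformly in $n$ and $m$. Multiplying the curves by a small fixed constant then places both laws in $\mathcal P$ and preserves all the divergence bounds below. By the remark in Section 2, a bound on the $\alpha$-norm of $\gamma$ on the square serves for all three classes.

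Fix infinitely differentiable functions $\psi$ and $\phi$, supported in $[-1,1]$, with $\psi(z)=z$ for $|z|\le1/2$ and $\phi(0)=1$. For $h\le h_0$, put
$$\psi_h(x)=\psi\{(x-s)/h\},\qquad\phi_h(x)=\phi\{(x-t)/h\}.$$

*Step 1: The noise terms.* These two constructions are standard. First, let $X=\xi(1\pm h^\alpha\psi_h)$, where $\xi$ is a uniform random sign. The covariances have bounded $\alpha$-norm, and $\theta=\pm h^{\alpha-1}$. Even if the signs $\xi_i$ are revealed, the divergence is at most $Cnmh^{2\alpha+1}$. Taking $h=c(nm)^{-1/(2\alpha+1)}$ gives the second term of $R_{n,m}$.

Next, let $X=\xi h^{\alpha/2}(\psi_h\pm\phi_h)$, where $\xi\sim N(0,1)$. The covariances
$$h^\alpha\{\psi_h(x)\pm\phi_h(x)\}\{\psi_h(y)\pm\phi_h(y)\}\tag{6}$$
have bounded $\alpha$-norm, and again $\theta=\pm h^{\alpha-1}$. Given the times, a subject's responses are centered Gaussian, with covariance matrices $\Sigma_\pm\succeq\sigma^2I$. The divergence is at most $\|\Sigma_+-\Sigma_-\|_F^2/(2\sigma^4)$. The diagonals of $\Sigma_+$ and $\Sigma_-$ agree because the two bumps have disjoint supports. Hence
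$$E\|\Sigma_+-\Sigma_-\|_F^2\le Cm^2h^{2\alpha+2}.$$
Taking $h=c(nm^2)^{-1/(2\alpha+2)}$ gives the first term when $q\ge4$.

*Step 2: The case $q\le4$.* Let $\pi=h^{2\alpha/\kappa}$, so that $\pi^{1-2/q}=h^\alpha$. With probability $\pi$, set
$$X=\pi^{-1/q}\xi(\psi_h\pm\phi_h),$$
where $\xi$ is a uniform sign. Otherwise, set $X=0$. The $q$th moments are bounded, and the covariances are again (6).

If a subject has no visit in the support of one of the bumps, its conditional law is the same under both hypotheses, by the symmetry of $\xi$. The total variation distance between the samples is thus at most
$$n\pi\min\{1,(2mh)^2\}.$$
The choice $h=c(nm^2)^{-\kappa/(2\alpha+2\kappa)}$ gives the first term of $R_{n,m}$. The choice $h=cn^{-\kappa/(2\alpha)}$ gives $\omega_n$. The latter uses only the bound $n\pi$, which also holds for complete curves.

*Step 3: The case $q>4$.* It remains to obtain $\omega_n$. Let $\mathcal L$ be a set of $L$ levels, to be chosen below. Put $\pi_l=c_0h_l^{2Hq/(q-2)}$, with $c_0$ small enough that $\sum_{l\ge0}\pi_l\le1$. With probability $\pi_l$, select level $l\in\mathcal L$ and set
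$$X(x)=\pi_l^{-1/q}\{\xi\psi_{h_l}(x)+L^{-1/q}\zeta\}.\tag{7}$$
If no level is selected, set $X=0$. Given $l$, the variables $\xi$ and $\zeta$ are uniform signs with $E(\xi\zeta\mid l)=\pm\delta_l$. To define $\delta_l$, let
$$V_l=\pi_l^{1-4/q}L^{-2/q}h_l^{-2}\asymp L^{-2/q}h_l^{2\rho-2},\qquad V=\sum_{l\in\mathcal L}V_l,$$
and, for a small constant $c_1$, put
$$\delta_l=c_1\Big(\frac{V_l}{nV\pi_l}\Big)^{1/2}.$$
Let $\underline h$ be the smallest bandwidth in $\mathcal L$. We will choose $\mathcal L$ so that
$$n\min_{l\in\mathcal L}\pi_l\ge c,\qquad V/n\le C\underline h^{2\alpha-2}.\tag{8}$$
The first condition ensures $\delta_l\le1/2$ when $c_1$ is small.

The process is centered. Since $|\psi_h(x)|\le C|x-s|h^{-1}I(|x-s|\le h)$, a geometric sum gives
$$E|X(x)|^q\le C\sum_{l\in\mathcal L}\{|\psi_{h_l}(x)|^q+L^{-1}\}\le C.$$
The two covariances are
$$\gamma_\pm(x,y)=\Gamma(x,y)+b\pm\{g(x)+g(y)\},$$
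where $b=L^{-2/q}\sum_l\pi_l^{1-2/q}\le C$ and
$$\Gamma(x,y)=c_0^{1-2/q}\sum_lh_l^{2H}\psi_{h_l}(x)\psi_{h_l}(y),\qquad g=\frac{c_1}{(nV)^{1/2}}\sum_lh_lV_l\psi_{h_l}.$$
By (8), the $\alpha$-norm of $g$ is at most $C\underline h^{1-\alpha}(V/n)^{1/2}\le C$. The function $\Gamma$ vanishes on $I_s\times I_t$, so
$$\theta=\pm g'(s)=\pm c_1(V/n)^{1/2}.$$

The curve is the same function of the label $(l,\xi,\zeta)$ under both hypotheses. The divergence between the samples, even of complete curves, is therefore at most
$$n\sum_l\pi_l\delta_l\log\frac{1+\delta_l}{1-\delta_l}\le3n\sum_l\pi_l\delta_l^2=3c_1^2\le\tfrac12.$$
Subject to Assumption 3, we obtain the lower bound $cV/n$. The levels are chosen as follows.

(a) If $\rho<1$, use one level, with $h=h_l\asymp n^{-1/(2\alpha-2\rho)}$. Then $V/n\asymp h^{2\alpha-2}\asymp\omega_n$. Since $Hq/(q-2)+\rho=2H$, we have $n\pi_l\asymp h^{4H-2\alpha}\ge c$. Thus (8) holds.

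(b) If $\rho=1$, use the levels $0,\dots,L-1$, with $L=\lceil c_2\log n\rceil$. Then $V\asymp L^{1-2/q}$, so $V/n\asymp\omega_n$. For small $c_2$, (8) holds because $\underline h\ge h_0n^{-c_2\log2}$.

(c) If $\rho>1$, use level $0$ alone. Then $V\asymp1$, and (8) holds.

*Step 4: Verification of Assumption 3.* For (3.3), the covariance on $I_s\times I_t$ is $b\pm g(x)$, which has bounded $\alpha$-norm. Also,
$$X=\sum_l\eta_lh_l^H\psi_{h_l}+\eta_\circ,$$
where the random coefficients satisfy $E\eta_l^2=c_0^{1-2/q}$ and $E\eta_\circ^2=b$. For a single level, the mean-square $H$-norm is bounded by scaling. In case (b), we have $H>1$, so Lemma A.3 applies with $\Psi=\psi$ and $a=H$.

For (3.1), we have $2H=\alpha$, and must bound the $\alpha$-norm of $\Gamma$. For a single level, this again follows by scaling. In case (b), we have $\alpha>2$, so Lemma A.3 applies with $\Psi(x,y)=\psi(x)\psi(y)$ and $a=\alpha$. All paths used so far are infinitely differentiable.

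For (3.2), we have $H=1/2$, so only case (a) occurs. Here $\Gamma(x,y)=u(x)u(y)$, where $u=c_0^{1/2-1/q}h^{1/2}\psi_h$. We have $u(0)=0$, and $\tau^2=\int(u')^2$ does not depend on $h$. Let $W$ be a standard Brownian motion independent of everything else, and add to (7) the process
$$\tau W(x)-\tau^{-1}u(x)\int_0^1u'\,dW.$$
We add it also when no level is selected. This Gaussian process has bounded moments and covariance $\tau^2\min(x,y)-\Gamma(x,y)$. The new covariances are
$$\tau^2\min(x,y)+b\pm\{g(x)+g(y)\},$$
which have bounded $\alpha$-norm on the triangle. The separation of the targets is unchanged. The divergence does not increase, because the added process has the same law under both hypotheses. This proves Theorem 2. ∎

## 8. Proof of Proposition 1

Let $\pi_l=c_0h_l^4$ for $l\ge1$, with $\sum_l\pi_l\le1$. With probability $\pi_l$, set
$$\Phi(x)=\pi_l^{-1/8}\{l^{-1/8}\xi\psi_{h_l}(x)+l^{-1/4}\zeta\},$$
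where $\xi$ and $\zeta$ are independent uniform signs. Otherwise, set $\Phi=0$. Every path is infinitely differentiable, and
$$E|\Phi(x)|^8\le C\sum_l\{|\psi_{h_l}(x)|^8+l^{-2}\}\le C.$$
The covariance is a constant plus
$$c_0^{3/4}\sum_ll^{-1/4}h_l^3\psi_{h_l}(x)\psi_{h_l}(y).$$
By Lemma A.3, any finite sum of terms with $l\ge l_0$ has $3$-norm at most $Cl_0^{-1/4}$. The series thus converges in $C^3$. Finally,
$$E\{\Phi'(s)\Phi(t)\}^2=\sum_l\pi_l^{1/2}h_l^{-2}l^{-3/4}=c_0^{1/2}\sum_ll^{-3/4}=\infty.$$
This proves Proposition 1. ∎
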